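# Distributed Bandit Convex Optimization with Subquadratic Memory: $T^{3/4}$ Regret Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

To keep local learners light, algorithms for distributed and projection-free bandit convex optimization store only a few vectors. Over $T$ rounds, they attain $O(T^{3/4})$ regret for convex losses and $\widetilde O(T^{2/3})$ regret for strongly convex losses. However, much heavier algorithms attain $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret in dimension $d$, and it has been unclear whether light ones can do the same. In this paper, we prove that against an adaptive adversary they cannot. Every randomized learner with $M\ge d\ln T$ bits of memory suffers regret $\widetilde\Omega(2^{-O(M/d^2)}\sqrt d\,T^{3/4})$ for convex losses, and $\widetilde\Omega(2^{-O(M/d^2)}(dT)^{2/3})$ for strongly convex or smooth losses. The bounds hold for all $T\ge d^2$ and allow unlimited computation and projections. They extend to networks with unlimited communication and total memory $M$. For convex and strongly convex losses, they are tight up to constants when $d\log T\lesssim M\le d^2$ and $\ln^3T\le d$. The key idea is an adversary that erases the signal along every direction the learners have recently been able to explore. Finally, we give an algorithm with $O(d^2\log T)$ bits and $\widetilde O(d^3\sqrt T)$ regret. Thus, $\Theta(d^2\log T)$ bits are necessary and sufficient for improving the exponent $3/4$.

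## 1 Introduction

Bandit convex optimization (BCO) is a repeated game in which a learner picks a point of a convex set in $\mathbb R^d$ and observes only the value of a convex loss at that point. Gradient descent with the one-point gradient estimator (Flaxman et al., 2005) stores a single vector and has $O(\sqrt d\,T^{3/4})$ regret for Lipschitz losses. Its variants have $\widetilde O((dT)^{2/3})$ regret for strongly convex losses (Agarwal et al., 2010) and for smooth losses (Saha and Tewari, 2011). The optimal dependence on the horizon is $\sqrt T$ up to logarithms, but the algorithms that reach it maintain at least a $d\times d$ matrix (Bubeck et al., 2021; Fokkema et al., 2024).

Such a matrix is out of reach in the high-dimensional problems that motivate projection-free and distributed online learning, so this literature is built on the one-point estimator. In particular, Wan et al. (2022) proposed distributed block bandit conditional gradient (D-BBCG). It keeps a few vectors per node, makes one linear optimization step per round, and communicates in a sublinear number of rounds. Its regret is $O(T^{3/4})$ for convex losses and $O(T^{2/3}(\log T)^{1/3})$ for strongly convex losses. They also showed that, with a fixed communication schedule, these rates cannot be achieved with substantially less communication.

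However, two questions remain. First, are the rates themselves the best that light learners can achieve? Lower bounds on communication disappear when the nodes talk in every round, and lower bounds for linear optimization disappear when projections are cheap. Neither explains why a single light learner on the Euclidean ball has been stuck at $T^{3/4}$ since 2005. Statistical lower bounds cannot explain it either, because $\widetilde O(d^{3/2}\sqrt T)$ regret is possible without resource limits (Bakhtiari et al., 2026). Second, if light learners cannot do better, how heavy must a learner be?

In this paper, we answer both questions for adaptive adversaries, measuring lightness by memory. For one learner, large $d$ and $T\ge d^2$, the minimax regret is as follows. The first row assumes $\ln^3T\le d$.

| Memory in bits | Convex losses | Strongly convex losses |
|---|---|---|
| $Cd\ln T\le M\le d^2$ | $\Theta(\sqrt d\,T^{3/4})$ | $\Theta((dT)^{2/3})$ |
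| any $M\ge d\ln T$ | $\widetilde\Omega(2^{-O(M/d^2)}\sqrt d\,T^{3/4})$ | $\widetilde\Omega(2^{-O(M/d^2)}(dT)^{2/3})$ |
| $M\ge Cd^2\ln T$ | $\widetilde O(d^3\sqrt T)$ | $\widetilde O(d^3\sqrt T)$ |

Hence, enlarging the memory from one vector to $d^2$ bits changes the regret only by a constant factor. For $n$ learners with total memory $M$ and $n\ln^3(nT)\le d$, the first row holds with $nT$ in place of $T$. The lower bound has three ingredients.

- The losses reveal their minimizer only inside a thin tube around a hidden subspace. We take this idea from Rajaraman and Han (2026).
- A fixed tube is not enough, because a light learner can find one long vector in it and reuse that vector. Our adversary therefore removes the slope of the loss along all directions in which the tube was recently hit. It does so at logarithmically many time scales.
- To show that few directions are removed, we build the hidden subspace from independent layers, one for each scale. Every removed direction certifies information about one layer, and all layers compete for the same $M$ bits.

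Furthermore, we show that the memory threshold is tight, by an algorithm that stores one matrix and two vectors. To our knowledge, these are the first lower bounds showing that limited memory changes the regret exponent of BCO. They use the adaptivity of the adversary, whereas Wan et al. (2022) state their bandit guarantees for an oblivious one. We therefore prove our upper bounds for adaptive adversaries as well. The oblivious case remains open.

## 2 Related Work

This section reviews light algorithms, BCO without resource limits, and lower bounds on memory.

### 2.1 Projection-free and Distributed Algorithms

Hazan and Kale (2012) obtained $O(T^{3/4})$ regret with full information and one linear optimization step per round, and Zhang et al. (2017) extended their method to networks. Garber and Kretzu (2020) reached the same exponent with bandit feedback. Wan et al. (2022) reduced the communication in both settings, and Wan et al. (2025) sharpened the dependence on the network for full information.

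Recently, Weibel et al. (2026), Sinha (2026) and Aggarwal (2026) proved that $T^{3/4}$ is the best dimension-free rate with a constant number of linear optimization steps per round. These results concern access to the feasible set. They do not constrain the dimension-dependent bounds of the bandit setting.

### 2.2 BCO without Resource Limits

Bubeck et al. (2021) attained $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret in polynomial time. Lattimore and György (2023) and Fokkema et al. (2024) developed second-order methods, and Bakhtiari et al. (2026) proved an $\widetilde O(d^{3/2}\sqrt T)$ bound.

Two lower bounds are closest to ours. Hu et al. (2016) showed that the classical rates are tight for methods that see the losses only through an abstract biased gradient oracle. This leaves open what a light algorithm can do with the loss values themselves. Rajaraman and Han (2026) proved an $\Omega(\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\})$ bound for all algorithms, even for a fixed noisy loss. It certifies the $T^{3/4}$ rate only for $T\lesssim d^{10/3}$, while our bound covers arbitrarily long horizons.

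### 2.3 Lower Bounds on Memory

Marsden et al. (2022) proved that query-optimal convex optimization needs superlinear memory, and Blanchard et al. (2023) and Chen and Peng (2023) raised this to nearly quadratic memory. We use their principle that a small memory cannot produce many robustly independent vectors near a random subspace. Blanchard (2024) combined this principle with subspaces refreshed at several time scales, for feasibility problems with a separation oracle.

For prediction with expert advice, Peng and Rubinstein (2023) showed that adaptive adversaries force far more memory than oblivious ones. Our erasing rule is similar in spirit to an adversary that devalues the experts a learner remembers.

## 3 Preliminaries

We now fix the model and collect three tools. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $U$ is $P_U$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

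### 3.1 Definitions

The decision set $\mathcal K$ is the unit ball of $\mathbb R^d$, and there are $n\ge1$ learners. In round $t$, the adversary chooses losses $f_{t,1},\dots,f_{t,n}$. They may depend on its own randomness and on the decisions of earlier rounds. Learner $i$ plays $x_i(t)\in\mathcal K$ and observes the exact value $y_i(t)=f_{t,i}(x_i(t))$. With the global loss $f_t=\sum_jf_{t,j}$, the regret is

$$R_T=\max_{u\in\mathcal K}\ \frac1n\sum_{i=1}^n\mathbb E\left[\sum_{t=1}^T\big(f_t(x_i(t))-f_t(u)\big)\right].$$

This is at most the largest expected regret of a learner against the best point in hindsight. Our lower bounds therefore apply to that quantity too.

**Definition 1.** An *$M$-bit algorithm* has a state $\mu_t\in\{0,1\}^M$, with $\mu_1$ fixed, and a random string $\omega$ hidden from the adversary. The decisions of round $t$ are measurable functions of $(t,\mu_t,\omega)$. The next state is a measurable function of $(t,\mu_t,\omega,y_1(t),\dots,y_n(t))$.

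The state is everything the network carries from one round to the next. Computation, projections, communication within a round, and repeated access to $\omega$ are all free. For example, D-BBCG with $O(\log(nT))$ bits per number is an $O(nd\log(nT))$-bit algorithm on any graph.

### 3.2 Assumptions

**Assumption 1.** Each $f_{t,i}$ is convex and $1$-Lipschitz on $\mathcal K$, and takes values in $[-1,1]$.

**Assumption 2.** Each $f_{t,i}$ is $\frac12$-strongly convex on $\mathcal K$.

**Assumption 3.** Each $f_{t,i}$ has a $1$-Lipschitz gradient on $\mathcal K$.

Assumption 1 always holds, and alone it defines *convex losses*. Adding Assumption 2 gives *strongly convex losses*, and adding Assumption 3 instead gives *smooth losses*.

### 3.3 Technical Ingredients

Our adversary adds a bounded random constant to each loss. Its density is $\varphi(y)=12(\frac12-|y|)_+^2$. The first lemma is proved in Appendix A.

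**Lemma 1.** Let $\xi$ have density $\varphi$ and be independent of $X$. If $|X-x_0|\le\Delta\le1$ for constants $x_0$ and $\Delta$, then $I(X;X+\xi)\le576\Delta^2$.

The second lemma is the Donsker–Varadhan inequality (see Polyanskiy and Wu, 2025).

**Lemma 2.** Let $X$ be independent of $Z$, and let $\phi$ be bounded and measurable. If $\mathbb E\exp\phi(X,y,z)\le1$ for all fixed $y$ and $z$, then $\mathbb E\phi(X,Y,Z)\le I(X;Y\mid Z)$.

The third lemma is the divergence theorem applied to $h(v)$ and $h(v)v$. Its first identity gives the one-point estimator of Flaxman et al. (2005). Here, $\mathbb E_{\mathcal B}$ and $\mathbb E_{\mathcal S}$ average $v$ over the unit ball and the unit sphere.

**Lemma 3.** Every Lipschitz function $h$ on the unit ball satisfies

$$\mathbb E_{\mathcal B}[\nabla h(v)]=d\,\mathbb E_{\mathcal S}[h(v)v],\qquad \mathbb E_{\mathcal B}[\nabla h(v)v^\top]=d\,\mathbb E_{\mathcal S}[h(v)vv^\top]-\mathbb E_{\mathcal B}[h(v)]\,I.$$

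## 4 Lower Bounds

This section constructs the adversary, states the main theorem, and proves it.

### 4.1 The Adversary

Let $N=nT$ and $p=\lfloor d/2\rfloor$. For $x\in\mathbb R^d$, let $a,b\in\mathbb R^p$ denote its first and second groups of $p$ coordinates.

We first explain the idea for convex losses, ignoring factors of $d$. Consider a loss of the form $\max\{\|b-Wa\|,\epsilon(2-\theta^\top a)\}$, where the matrix $W$ and the unit vector $\theta$ are hidden. The vector $\theta$ matters only in the tube $\|b-Wa\|\lesssim\epsilon$. A learner who does not know $W$ can enter the tube only with $\|a\|\lesssim\epsilon$. It then sees a signal of size $\epsilon^2$ and needs $\epsilon^{-4}$ rounds, which corresponds to regret $T^{3/4}$.

However, in about $(\rho/\epsilon)^2$ rounds the learner can find a point of length $\rho$ in the tube. Using this point once gains nothing over the short points, but reusing it does. We will prevent the reuse by projecting that direction out of $\theta$ for about $(\rho/\epsilon)^2$ rounds.

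**Parameters.** Assume that $d\ge d_0$, $N\ge d^2$ and $M\ge d\ln N$. Here, $d_0$ and the number $C_1$ below are sufficiently large absolute constants. Define

$$\kappa=\exp\big(C_1(1+M/d^2)\big),\qquad \Gamma=\kappa^7\left(1+\frac{n\ln^3N}{p}\right).\tag{1}$$

The three types of losses differ in the following parameters.

| Losses | $\nu$ | $\alpha$ | $\lambda$ |
|---|---|---|---|
| convex | $1$ | $0$ | $1$ |
| strongly convex | $1$ | $2500$ | $\epsilon/2500$ |
| smooth | $2$ | $0$ | $1$ |

Let $\delta=(3\epsilon)^{1/\nu}$, where $\epsilon>0$ is the solution of

$$\Gamma N\epsilon^2\lambda^2\delta^2=p^2.\tag{2}$$

Since $N\ge d^2$ and $\Gamma$ is large, we have $3\epsilon\le\delta\le1$, $\lambda\le1$ and $\alpha\lambda\le\epsilon$.

Set $\rho_j=\delta\kappa^j$ and $\sigma_j=\kappa^{1-j}$, and let $L\ge0$ be the largest integer with $\rho_L\le1$. By (2), $\delta^{-4}\le\Gamma N\le\kappa^7N^5$, so $L\le2+2\ln N/\ln\kappa$. Because $\ln\kappa\ge C_1\max\{1,(\ln N)/d\}$, we obtain

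$$L\le\min\{p,\ln N\},\qquad N\kappa^{-p/8}\le\tfrac13.\tag{3}$$

**Hidden variables.** Draw $\theta$ uniformly from $\{\pm p^{-1/2}\}^p$. Independently, draw independent $p\times p$ matrices $W_1,\dots,W_L$. Each has i.i.d. $\mathcal N(0,1/p)$ entries, conditioned on $\|W_j\|\le4$. The unconditioned matrix has expected norm at most $2$ (Vershynin, 2018, Theorem 7.3.1), so the conditioning event has probability at least $1/2$. Define

$$W=\sum_{j=1}^L\sigma_jW_j,\qquad \overline W_j=\sum_{l<j}\sigma_lW_l.$$

Then $\|W\|\le8$, $\|\overline W_j\|\le8$ and $\|W-\overline W_j\|\le8\sigma_j$. We write $W_{<j}$ for the tuple $(W_1,\dots,W_{j-1})$, and $W_{\le L}$ for the tuple of all layers.

For a decision $x$, let $\ell(x)=\max\{\lambda,\|a\|\}$, $\tilde a=a/\ell(x)$ and $\tilde b=b/\ell(x)$. We call $x$ a *hit* if $\|\tilde b-W\tilde a\|\le\delta$.

**Erased directions.** For each $j\in[L]$, divide the rounds into consecutive blocks of length

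$$m_j=\left\lceil\frac{p^2}{Ln\lambda^2\sigma_j^2}\right\rceil,\tag{4}$$

where the last block may be shorter. For a set $S$ of decisions, let $\mathrm{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by their vectors $\tilde a$, with $\mathrm{vol}(\emptyset)=1$.

In round $t$, consider the hits from the earlier rounds of the current block of scale $j$. Let $S_{j,t}$ be a subset of them that maximizes $\mathrm{vol}(S)/\rho_j^{|S|}$, with ties broken by a fixed rule. This is a variant of the volume maximization behind barycentric spanners (Awerbuch and Kleinberg, 2008). Let $V_t$ be the span of the vectors $\tilde a$ in $\bigcup_jS_{j,t}$, and let $\Pi_t=I-P_{V_t}$.

**Losses.** Finally, define

$$F_t(x)=\max_{0\le w\le1}\left\{(1-w)\|b-Wa\|^\nu+w\epsilon(2\lambda-\theta^\top\Pi_ta)-\frac{\epsilon\lambda}2w^2\right\}+\alpha\|x\|^2.\tag{5}$$

The adversary plays $f_{t,i}(x)=c_0F_t(x)+\xi_{t,i}$, where $c_0=10^{-4}$ and the $\xi_{t,i}$ are independent with density $\varphi$. This strategy uses only earlier decisions, and it is the same for all $M$-bit algorithms.

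### 4.2 Theoretical Guarantees

Our main result is the following theorem. Recall from (1) that $\Gamma=2^{O(1+M/d^2)}(1+n\ln^3(nT)/d)$.

**Theorem 1.** There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $nT\ge d^2$ and $M\ge d\ln(nT)$. For every $M$-bit algorithm, there is an adversary with convex losses such that

$$R_T\ge c\,\Gamma^{-1/4}\sqrt d\,(nT)^{3/4}.$$

Moreover, there is an adversary with strongly convex losses, and one with smooth losses, such that

$$R_T\ge c\,\Gamma^{-1/3}(dnT)^{2/3}.$$

**Remark 1.** The condition on $M$ loses nothing, since an algorithm may leave memory unused. There is no upper limit on $T$. For example, suppose that $n=1$ and the learner stores $o(d^2)$ numbers of $O(\log T)$ bits. Then its regret for convex losses is at least $T^{3/4-o(1)}$ as $d\to\infty$, however fast $T$ grows.

The next theorem is the standard analysis of the one-point estimator. We include it to confirm that the rates hold in exactly our model.

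**Theorem 2.** Suppose that $n\le d^2\le nT$ and $T\ge2$. There are $O(d\log T)$-bit algorithms with $R_T=O(\sqrt d\,(nT)^{3/4})$ for convex losses and $R_T=O((dnT)^{2/3})$ for strongly convex losses.

**Corollary 1.** Suppose that $d\ge d_0$, $nT\ge d^2$, $n\ln^3(nT)\le d$ and $Cd\ln(nT)\le M\le d^2$, where $C$ is a large absolute constant. The minimax regret of $M$-bit algorithms is $\Theta(\sqrt d\,(nT)^{3/4})$ for convex losses and $\Theta((dnT)^{2/3})$ for strongly convex losses.

**Remark 2.** Corollary 1 follows from the two theorems because $\Gamma=O(1)$ in its range. In this range, the exponents of D-BBCG cannot be improved against adaptive adversaries by any amount of projection, computation or communication. For smooth losses and $n=1$, Theorem 1 matches the rate of Saha and Tewari (2011) up to a logarithmic factor.

### 4.3 Analysis

We prove Theorem 1 here. The proofs of Lemma 4 and Theorem 2 are in the appendix.

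#### 4.3.1 Proof of Theorem 1

Let $\chi=1/260$ and $u=\chi\lambda(\theta,W\theta)$, padded with a zero if $d$ is odd. Then $\|u\|^2\le65\chi^2\lambda^2=\chi\lambda^2/4$, so $u\in\mathcal K$. We need four elementary properties of (5).

**Lemma 4.** For all $t$ and $x\in\mathcal K$, the following statements hold.

1. The losses $f_{t,i}$ satisfy the assumptions of their type.
2. If $x$ is not a hit, then $F_t(x)$ is the same for all $\theta$ with $\|\theta\|\le1$. In any case, $F_t(x)$ is $\epsilon$-Lipschitz as a function of the number $\theta^\top\Pi_ta$.
3. For every $j\in[L]$, $\big|F_t(x)-\|b-\overline W_ja\|^\nu-\alpha\|x\|^2\big|\le145\sigma_j\ell(x)$.
4. $F_t(x)-F_t(u)\ge\chi\epsilon\lambda\big(\|\Pi_t\theta\|^2-\frac14\big)-\epsilon\,\theta^\top\Pi_ta+\alpha\|x\|^2$.

We will show that, with the expectation also taken over $\theta$ and $W_{\le L}$,

$$\mathcal R:=\mathbb E\sum_{t,i}\big(F_t(x_i(t))-F_t(u)\big)\ge\frac\chi4\,\epsilon\lambda N.\tag{6}$$

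The adversary's strategy does not depend on $\omega$. It therefore suffices to prove (6) for each fixed $\omega$, and from now on the algorithm is deterministic.

Write $\ell_i(t)=\ell(x_i(t))$. We may assume that

$$\mathbb E\sum_{t,i}\ell_i(t)^2\le5\lambda^2N.\tag{7}$$

This is trivial when $\lambda=1$. For strongly convex losses, Lemma 4(4) and $\epsilon\|a\|\le\frac\alpha2\|a\|^2+\frac{\epsilon\lambda}2$ give $F_t(x)-F_t(u)\ge\frac\alpha2\|a\|^2-\epsilon\lambda$. Hence, either $\mathcal R\ge\epsilon\lambda N$ and (6) holds, or $\mathbb E\sum_{t,i}\|a_i(t)\|^2\le4\lambda^2N$ and (7) holds.

Under (7), we have three lemmas. The first says that few directions are erased. It is the only step that uses the limit on memory.

**Lemma 5.** $\frac1T\sum_{t=1}^T\mathbb E\dim V_t\le p/16$.

The second says that little of a hit survives the erasure. Let $r_i(t)=\|\Pi_t\tilde a_i(t)\|$ if $x_i(t)$ is a hit, and $r_i(t)=0$ otherwise.

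**Lemma 6.** $\epsilon^2\,\mathbb E\sum_{t,i}\ell_i(t)^2r_i(t)^2\le p^2/\kappa$.

The third says that $\theta$ consequently stays hidden. Let $Y$ be the list of all $N$ observations.

**Lemma 7.** If a subspace $U\subseteq\mathbb R^p$ is a function of $(Y,W_{\le L})$, then

$$\mathbb E\|P_U\theta\|^2\le\frac4\kappa+\frac{2\,\mathbb E\dim U}p.$$

The decisions and the subspaces $V_t$ are functions of $(Y,W_{\le L})$. Applying Lemma 7 with $U=V_t$, and then Lemma 5, gives

$$\frac1T\sum_t\mathbb E\|\Pi_t\theta\|^2\ge1-\frac4\kappa-\frac18\ge\frac34.$$

Next, apply Lemma 7 to the span of $\Pi_ta_i(t)$. Since $\|\Pi_ta_i(t)\|\le\ell_i(t)$, the Cauchy–Schwarz inequality and (7) give

$$\mathbb E\sum_{t,i}\theta^\top\Pi_ta_i(t)\le\sqrt{5\lambda^2N}\,\sqrt{N\left(\frac4\kappa+\frac2p\right)}\le\frac\chi4\lambda N,$$

where the last step holds because $C_1$ and $d_0$ are large. Substituting both bounds into Lemma 4(4) proves (6).

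Now average (6) over $\omega$, and fix a value of $(\theta,W_{\le L})$ for which the conditional expectation is at least the right side of (6). This defines an adversary for which $u$ is a fixed point. The constants $\xi_{t,i}$ cancel in the regret, so $R_T\ge c_0\chi\epsilon\lambda N/4$.

Finally, (2) gives $\epsilon\lambda=\Theta((d^2/(\Gamma N))^{1/4})$ for convex losses, and $\epsilon\lambda=\Theta((d^2/(\Gamma N))^{1/3})$ for the other two types. ∎

#### 4.3.2 Proof of Lemma 5

Fix $j\in[L]$ and $t\in[T]$. Let $s=s_j(t)=\max\{1,t-m_j+1\}$, and call the rounds $s,\dots,t-1$ the *window*. All decisions in $S_{j,t}$ come from the window. Let $\mathcal H$ consist of $\mu_s$ and the observations in the window. It determines every decision in the window.

**Step 1: erased directions predict one layer.** Call a set of decisions *separated* if each of its vectors $\tilde a$ is at distance at least $\rho_j$ from the span of the others. The set $S_{j,t}$ is separated, since otherwise deleting an element would increase $\mathrm{vol}(S)/\rho_j^{|S|}$.

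Let $S$ be any separated set of size $k\ge1$, and let $k'=\lceil k/2\rceil$. Let $A,A'\in\mathbb R^{p\times k}$ have its vectors $\tilde a$ and $\tilde b$ as columns, respectively. Each diagonal entry of $(A^\top A)^{-1}$ is the inverse squared distance of a column from the span of the others. Therefore,

$$\mathrm{tr}\big((A^\top A)^{-1}\big)\le k/\rho_j^2,$$

and at least $k'$ singular values of $A$ are at least $\rho_j/\sqrt2$. The singular value decomposition then gives a matrix $Z\in\mathbb R^{k\times k'}$, depending only on $A$, such that $\|Z\|\le\sqrt2/\rho_j$ and $Q=AZ$ has orthonormal columns.

If $S$ consists of hits, then

$$\|WQ-A'Z\|_F\le\|WA-A'\|_F\|Z\|\le\frac{\sqrt{2k}\,\delta}{\rho_j}\le\frac{2\sqrt{k'}\sigma_j}\kappa.$$

The finer layers satisfy $\|\sum_{l>j}\sigma_lW_lQ\|_F\le8\sqrt{k'}\sigma_j/\kappa$. It follows that

$$\left\|W_jQ-\sigma_j^{-1}(A'Z-\overline W_jQ)\right\|_F\le\frac{10\sqrt{k'}}\kappa.\tag{8}$$

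Let $k^*$ be the largest size of a separated set of decisions from the window that satisfies (8), with $k^*=0$ if there is none. This set is not required to consist of hits. Thus, $k^*$ is a function of $(W_j,\mathcal H,W_{<j})$ alone, and $|S_{j,t}|\le k^*\le p$.

**Step 2: prediction requires information.** Fix arbitrary values of $\mathcal H$ and $W_{<j}$, and draw $W_j$ from its prior. For a fixed separated set, and before conditioning on the norm, $\sqrt p\,W_jQ$ is a standard Gaussian vector of dimension $q=pk'$. Its density is at most $(2\pi)^{-q/2}$. The event (8) confines it to a ball of radius $10\sqrt q/\kappa$, whose volume is at most $(2\pi e)^{q/2}(10/\kappa)^q$. Hence, (8) has probability at most

$$2(10\sqrt e/\kappa)^{pk'}\le2\kappa^{-pk/4}.$$

There are at most $N^k$ sets of size $k$. By (3),

$$\mathbb E_{W_j}\big[\kappa^{pk^*/8}\big]\le1+2\sum_{k\ge1}(N\kappa^{-p/8})^k\le2.$$

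Lemma 2 now yields, under the true joint distribution,

$$\frac{p\ln\kappa}8\,\mathbb E|S_{j,t}|\le I(W_j;\mathcal H\mid W_{<j})+\ln2.\tag{9}$$

**Step 3: a window supplies little information.** Order the observations by round and then by learner. Consider $y_i(\tau)$ in the window, and condition on $W_{<j}$, $\mu_s$ and the earlier observations of the window. Then $x_i(\tau)$ is fixed.

By Lemma 4(3), the variable $X=c_0F_\tau(x_i(\tau))$ lies within $145c_0\sigma_j\ell_i(\tau)$ of a fixed number. This holds whatever $\Pi_\tau$ is, so it accounts for everything revealed by the adversary's reactions. Moreover, $\xi_{\tau,i}$ is independent of $X$, $W_j$ and the conditioning jointly. By data processing and Lemma 1, the conditional information between $W_j$ and $y_i(\tau)$ is at most $\sigma_j^2\ell_i(\tau)^2$.

Let $I_j(s)=I(W_j;\mu_s\mid W_{<j})$. The chain rule gives

$$I(W_j;\mathcal H\mid W_{<j})\le I_j(s_j(t))+\sigma_j^2\sum_{\tau=s_j(t)}^{t-1}\sum_{i=1}^n\mathbb E\,\ell_i(\tau)^2.\tag{10}$$

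**Step 4: the layers share the memory.** For every round $s$, the chain rule gives

$$\sum_{j=1}^LI_j(s)=I(W_{\le L};\mu_s)\le M.$$

Also, $I_j(1)=0$, and for each $j$, every $s\ge2$ equals $s_j(t)$ for at most one $t$. Therefore, $\sum_{j,t}I_j(s_j(t))\le TM$.

Each round belongs to at most $m_j-1$ windows of scale $j$. By (4) and (7), the last terms of (10) sum to at most

$$\sum_{j=1}^L(m_j-1)\sigma_j^2\cdot5\lambda^2nT\le5p^2T.$$

We now sum (9) over $j$ and $t$, and use $\dim V_t\le\sum_j|S_{j,t}|$, $L\le p$ and $p\ge d/3$. This gives

$$\frac1T\sum_t\mathbb E\dim V_t\le\frac{8(M+5p^2+L)}{p\ln\kappa}\le\frac{72p}{C_1}\le\frac p{16}.\qquad∎$$

#### 4.3.3 Proof of Lemma 6

Fix a block of scale $j$, and follow the maximum of $\mathrm{vol}(S)/\rho_j^{|S|}$ over the hits seen so far in that block. It starts at $1$ and never decreases. It is at most $\kappa^{Lp}$, because $\|\tilde a\|\le1$ and $\kappa^{-L}\le\rho_j\le1$.

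If $r_i(t)>e\rho_j$, then $\tilde a_i(t)$ is at distance more than $e\rho_j$ from the span of $S_{j,t}$. Adding this hit to $S_{j,t}$ shows that the maximum grows by a factor of at least $e$. Thus, each block has at most $pL\ln\kappa$ rounds in which some learner has $r_i(t)>e\rho_j$.

Let $\mathcal E=\mathbb E\sum_{t,i}\ell_i(t)^2r_i(t)^2$. Since $r_i(t)\le1<\rho_{L+1}$, either $r_i(t)\le e\rho_1$, or $e\rho_j<r_i(t)\le e\rho_{j+1}$ for some $j\in[L]$. We use (7) in the first case and $\ell_i(t)\le1$ in the second, which gives

$$\mathcal E\le5e^2\kappa^2\lambda^2\delta^2N+e^2npL\ln\kappa\sum_{j=1}^L\rho_{j+1}^2\left(\frac T{m_j}+1\right).$$

By (4) and $\rho_{j+1}\sigma_j=\delta\kappa^2$, we have $\rho_{j+1}^2T/m_j\le\kappa^4L\lambda^2\delta^2N/p^2$. We also have $\rho_{j+1}\le\kappa$. Consequently,

$$\mathcal E\le40\kappa^4\ln\kappa\left(1+\frac{nL^3}p\right)\max\{\lambda^2\delta^2N,p^2\}\le\frac\Gamma{\kappa^2}\max\{\lambda^2\delta^2N,p^2\},$$

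where the last step uses (1) and (3). By (2), this reads

$$\epsilon^2\mathcal E\le\frac{p^2}{\kappa^2}\max\{1,\Gamma\epsilon^2\}.$$

This proves the lemma if $\Gamma\epsilon^2\le\kappa$. Otherwise, we use $r_i(t)\le1$, (7), (2) and $\delta\ge3\epsilon$ to get

$$\epsilon^2\mathcal E\le5\epsilon^2\lambda^2N=\frac{5p^2}{\Gamma\delta^2}\le\frac{p^2}\kappa.\qquad∎$$

#### 4.3.4 Proof of Lemma 7

Let $\theta_{-l}$ denote $\theta$ without its $l$-th coordinate. The coordinates are independent of each other and of $W_{\le L}$, so

$$I(\theta;Y\mid W_{\le L})\le\sum_{l=1}^pI(\theta_l;Y\mid\theta_{-l},W_{\le L}).$$

Condition on $\theta_{-l}$, $W_{\le L}$ and all observations before $y_i(t)$. This fixes $x_i(t)$, $\Pi_t$, and whether $x_i(t)$ is a hit. If it is not a hit, then by Lemma 4(2) the observation carries no information about $\theta_l$. If it is a hit, then $c_0F_t(x_i(t))$ lies within $c_0\epsilon|(\Pi_ta_i(t))_l|/\sqrt p$ of its value at $\theta_l=0$.

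We apply Lemma 1, sum over $t$, $i$ and $l$, and use Lemma 6. This gives

$$I(\theta;Y\mid W_{\le L})\le\frac{\epsilon^2}p\,\mathbb E\sum_{t,i}\ell_i(t)^2r_i(t)^2\le\frac p\kappa.\tag{11}$$

For a fixed subspace $U$ and an independent standard Gaussian vector $g$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E\,e^{\frac p4\|P_U\theta\|^2}=\mathbb E\,e^{\sqrt{p/2}\,\theta^\top P_Ug}\le\mathbb E\,e^{\frac14\|P_Ug\|^2}=2^{\dim U/2}.$$

The claim follows from (11) and Lemma 2 with $\phi=\frac p4\|P_U\theta\|^2-\frac12\dim U$. ∎

### 4.4 Discussions

The adversary reacts to the learners only through $\Pi_t$, but the proof needs this reaction. Against an oblivious adversary, a stored direction can be reused without being noticed, and Theorem 1 makes no claim about that setting.

Moreover, $M$ is the memory of the whole network. About $d$ light nodes could jointly store a matrix, and the theorem does not prevent them from exploiting it. We have not tried to optimize the constants, including $d_0$.

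## 5 An Algorithm with Quadratic Memory

In this section, we show that $O(d^2\log T)$ bits suffice for $\sqrt T$ regret. We take $n=1$. For larger $n$, all learners can play the same point and average their observations, which multiplies the bound by $n$. The notation below is independent of Section 4.

### 5.1 The Algorithm

We build on three known ideas. The first is to adapt the exploration ellipsoid to estimated curvature (Lattimore and György, 2023). The second is to enlarge the explored region or restart when the regret has become negative enough (Bubeck et al., 2021; Fokkema et al., 2024). The third is to extend the losses radially (Mhammedi, 2022; Fokkema et al., 2024). Instead of storing a focus region, we control distant comparators by a potential that grows linearly.

Let $\pi(x)=\max\{1,\|x\|\}$, and define on $\mathbb R^d$ the function

$$\bar f_t(x)=\pi(x)f_t(x/\pi(x))+2(\pi(x)-1).$$

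The learner obtains $\bar f_t(x)$ by playing $x/\pi(x)$. We use the parameters

$$D=70d,\quad\rho=\frac D{32},\quad G=750d^2\ln T,\quad\eta=\frac1{d\sqrt{T\ln T}},\quad\gamma=\frac\eta{3D},\quad\beta=378\gamma^2G^2.$$

The state is a triple $(B,c,w)$. The map $x\mapsto Bx+c$ defines local coordinates, in which the learner explores the unit ball around $w$. Define

$$s(z)=\sqrt{\rho^2+\|z\|^2},\qquad\psi(z,w)=\tfrac12\|w\|^2-w^\top z+2Ds(z),$$

and, for each comparator $u\in\mathcal K$, the potential

$$\Phi_u(B,c,w)=\frac{\psi(Bu+c,w)}\eta-\frac3\gamma\ln|\det B|+\frac{\|B\|_F^2}T.$$

A state is *admissible* if $\|w\|\le D/2$, all singular values of $B$ are at least $1$, and $\min_{u\in\mathcal K}\Phi_u\le D^2/\eta$. Let $\mathcal N$ be the finite set of admissible states provided by Lemma 10 below.

**Algorithm 1.** Start from $(B,c,w)=(I,0,0)$. In each round $t$, do the following.

1. Draw $v$ uniformly from the unit sphere or uniformly from the unit ball, each with probability $1/2$.
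2. Let $x=B^{-1}(w+v-c)$. Play $x/\pi(x)$, and compute $y=\bar f_t(x)$.
3. If $v$ was drawn from the sphere, set $\hat g=2dyv$ and $\hat H=2dyvv^\top$. Otherwise, set $\hat g=0$ and $\hat H=-2yI$.
4. With $E=\gamma\hat H-\beta I$, replace the state by $\big((I+E)B,\ (I+E)c-\gamma\hat Hw,\ w-\eta\hat g\big)$.
5. If $\|w\|>D/2$, replace the state by $(B/2,c/2,0)$.
6. Raise every singular value of $B$ that is below $1$ to $1$.
7. If $\min_{u\in\mathcal K}\Phi_u>D^2/\eta$, reset the state to $(I,0,0)$.
8. Round the state to a nearest element of $\mathcal N$.

### 5.2 Theoretical Guarantees

**Theorem 3.** There is an absolute constant $T_0$ such that, for $T\ge\max\{d^2,T_0\}$, Algorithm 1 uses $O(d^2\log T)$ bits and ensures $R_T=O(d^3\sqrt T(\log T)^{3/2})$ for convex losses.

Together with Theorem 1, this locates the memory threshold.

**Corollary 2.** Let $n=1$ and fix $\zeta\in(0,1/4)$. Suppose that $d$ is sufficiently large in terms of $\zeta$, and that $T^{1/4-\zeta}\ge d^4$. The least memory with which $R_T\le T^{3/4-\zeta}$ can be guaranteed for convex losses is $\Theta_\zeta(d^2\log T)$ bits.

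**Remark 3.** The dependence on $d$ in Theorem 3 is not the best known. The purpose of the theorem is the bound on memory. Up to constants, any fixed improvement of the exponent $3/4$ costs as much memory as reaching the exponent $1/2$.

### 5.3 Analysis

#### 5.3.1 Proof of Theorem 3

For large $T_0$, we have $\gamma G\le1/378$, and hence $\beta\le\gamma G$. We also have $3T/\gamma\le T^4$. The proof uses three lemmas.

**Lemma 8.** The function $\bar f_t$ is convex and $3$-Lipschitz, and it equals $f_t$ on $\mathcal K$. Moreover, $f_t(x/\pi(x))\le\bar f_t(x)\le3\pi(x)$.

**Lemma 9.** Let $h$ be convex and Lipschitz on $\mathbb R^d$. Put $g=\mathbb E_{\mathcal B}[\nabla h(v)]$ and $H=\mathbb E_{\mathcal B}[\nabla h(v)v^\top]$. For all $x,q\in\mathbb R^d$ with $\|q\|\le1$,

$$\tfrac12\mathbb E_{\mathcal B}h+\tfrac12\mathbb E_{\mathcal S}h-h(x)\le3\,\mathrm{tr}H-g^\top x-q^\top Hx.$$

**Lemma 10.** The following statements hold.

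1. At every admissible state, $\Phi_u\ge-18Dd\ln T/\eta$ for all $u\in\mathcal K$, and step 3 gives $\|\hat g\|,\|\hat H\|_F\le G$.
2. If a round starts at an admissible state, steps 5 to 7 produce an admissible state and increase no $\Phi_u$. The initial state satisfies $\Phi_u\le D^2/\eta$ for all $u\in\mathcal K$.
3. There is a set $\mathcal N$ of $T^{O(d^2)}$ admissible states, containing the initial state, for which step 8 increases each $\Phi_u$ by at most $1/T$.

The bound on memory follows from Lemma 10(3). To bound the regret, fix $u\in\mathcal K$ and a round $t$, and condition on the past and on $f_t$. Define

$$h(v)=\bar f_t(B^{-1}(w+v-c)),\qquad z=Bu+c,\qquad s=s(z),\qquad q=\frac{2Dz/s-w}{3D}.$$

Then $h(z-w)=f_t(u)$, $\|q\|\le1$ and $\nabla_z\psi(z,w)=3Dq$. By Lemma 3, $\mathbb E\hat g=g$ and $\mathbb E\hat H=H$. Lemmas 8 and 9 give

$$\mathbb Ef_t(x_1(t))-f_t(u)\le3\,\mathrm{tr}H-g^\top(z-w)-q^\top H(z-w).\tag{12}$$

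We now bound the change that step 4 makes in each term of $\Phi_u$.

**First term.** The increments of $w$ and $z$ are $\Delta w=-\eta\hat g$ and $\Delta z=\gamma\hat H(z-w)-\beta z$. Since $\|z-w\|\le17s$, we have $\|\Delta z\|\le18\gamma Gs$. Concavity of the square root gives

$$s(z+\Delta z)\le s+\frac{z^\top\Delta z}s+\frac{\|\Delta z\|^2}{2s}.$$

Therefore,

$$\frac{\Delta\psi}\eta\le\hat g^\top(z-w)+q^\top\hat H(z-w)-\frac{\beta}{\gamma}q^\top z+\frac1\eta\left(\frac{\|\Delta w\|^2}2+\|\Delta w\|\|\Delta z\|+\frac{D\|\Delta z\|^2}s\right).$$

The last term is at most $\eta G^2/2+126\gamma G^2s$. Moreover, $3q^\top z\ge2(s-\rho)-s$, so $-\frac\beta\gamma q^\top z\le-126\gamma G^2(s-2\rho)$. The terms proportional to $s$ cancel, which leaves

$$\frac{\Delta\psi}\eta\le\hat g^\top(z-w)+q^\top\hat H(z-w)+4\eta G^2.\tag{13}$$

**Second term.** The matrix $E$ is symmetric, with $\|E\|\le2\gamma G\le1/2$ and $\|E\|_F^2\le2\gamma^2G^2+2d\beta^2\le d\beta$. Thus,

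$$\ln\det(I+E)\ge\mathrm{tr}E-\|E\|_F^2\ge\gamma\,\mathrm{tr}\hat H-2d\beta,$$

and so

$$-\frac3\gamma\,\Delta\ln|\det B|\le-3\,\mathrm{tr}\hat H+11\eta G^2.\tag{14}$$

**Third term.** By Lemma 8, $\|B^\top\nabla h\|\le3$, which implies $\mathrm{tr}(B^\top HB)\le3\|B\|_F$. Using $\|E\|^2\le\beta$, we get

$$\mathbb E\,\Delta\|B\|_F^2\le6\gamma\|B\|_F-\beta\|B\|_F^2\le9\gamma^2/\beta\le1.\tag{15}$$

Combining (12)–(15) with Lemma 10, the expected regret of the round plus the expected change of $\Phi_u$ is at most $15\eta G^2+2/T$. Summing over the rounds gives

$$R_T\le\frac{D^2+18Dd\ln T}\eta+15\eta G^2T+2=O\big(d^3\sqrt T(\log T)^{3/2}\big).\qquad∎$$

#### 5.3.2 Proof of Lemma 8

The function $(x,\tau)\mapsto\tau f_t(x/\tau)+2(\tau-1)$ is convex on the convex set $\{\tau\ge\pi(x)\}$. For $\tau'>\tau\ge\pi(x)$, Assumption 1 gives

$$\tau'f_t(x/\tau')-\tau f_t(x/\tau)\ge-(\tau'-\tau)(1+\|x\|/\tau')\ge-2(\tau'-\tau).$$

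The function is therefore nondecreasing in $\tau$. Hence, $\bar f_t$ is its minimum over $\tau$, and is convex. The agreement with $f_t$ on $\mathcal K$ is immediate, and the two inequalities follow from $|f_t|\le1$. Finally, a convex function bounded above by $3+3\|x\|$ has all subgradients of norm at most $3$. ∎

#### 5.3.3 Proof of Lemma 9

Let $\phi(v)=h(0)-h(v)+\nabla h(v)^\top v$, which is nonnegative by convexity. For almost every $v$,

$$h(x)\ge h(0)-\phi(v)+\nabla h(v)^\top x.$$

Multiply this by $1+q^\top v$, which lies in $[0,2]$ and has mean $1$, and average over the unit ball. The matrix $H$ is symmetric by Lemma 3, so

$$h(x)\ge h(0)-2\,\mathbb E_{\mathcal B}\phi+g^\top x+q^\top Hx.$$

We have $\mathbb E_{\mathcal B}\phi=h(0)-\mathbb E_{\mathcal B}h+\mathrm{tr}H$ and $h(0)\le\mathbb E_{\mathcal B}h$. These imply $\mathrm{tr}H\ge0$ and $h(0)-2\,\mathbb E_{\mathcal B}\phi\ge\mathbb E_{\mathcal B}h-2\,\mathrm{tr}H$. Taking the trace in Lemma 3 gives $\mathbb E_{\mathcal S}h=\mathbb E_{\mathcal B}h+\mathrm{tr}H/d$, and the claim follows. ∎

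#### 5.3.4 Proof of Lemma 10

For $\|w\|\le D$, the function $\psi$ is $3D$-Lipschitz in $z$, and

$$\psi(z,w)\ge\tfrac12\|w\|^2+Ds(z).\tag{16}$$

**Part 1.** Each singular value $\sigma$ of $B$ satisfies

$$\frac3\gamma\ln\sigma-\frac{\sigma^2}{2T}\le\frac3{2\gamma}\ln\frac{3T}\gamma\le\frac{18D\ln T}\eta.$$

Together with (16), this gives

$$\Phi_u\ge\frac D\eta\big(\|Bu+c\|-18d\ln T\big)+\frac{\|B\|_F^2}{2T},\tag{17}$$

which proves the lower bound. It also shows that an admissible state has some $u\in\mathcal K$ with $\|Bu+c\|\le D+18d\ln T$. The point in step 2 equals $u+B^{-1}(w+v-Bu-c)$, so its norm is at most $125d\ln T$. By Lemma 8, $|y|\le375d\ln T$, and the bounds on $\hat g$ and $\hat H$ follow.

**Part 2.** After step 4, $B$ is invertible and $\|w\|\le D/2+\eta G\le D$.

Suppose that step 5 is triggered. By (16), $\psi(z,w)\ge D^2/8+Ds(z)$, while convexity of $s$ gives $\psi(z/2,0)\le Ds(z)+D\rho$. The first term of $\Phi_u$ therefore falls by at least $3D^2/(32\eta)$. The second rises by $9Dd\ln2/\eta$, which is smaller, and the third falls.

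For step 6, let $\Sigma$ be the sum of $(1-\sigma)_+$ over the singular values of $B$. The three terms of $\Phi_u$ change by at most $\Sigma/\gamma$, $-3\Sigma/\gamma$ and $2\Sigma/T$, respectively. Their sum is not positive.

The initial state has $\Phi_u\le2D(\rho+1)/\eta+d/T\le D^2/\eta$ for all $u\in\mathcal K$. Hence, step 7 increases no $\Phi_u$, and the resulting state is admissible.

**Part 3.** By (17), all entries of an admissible state are bounded by $T^{O(1)}$. On admissible states, each $\Phi_u$ is $T^{O(1)}$-Lipschitz. For the determinant term, this holds because singular values are Lipschitz in $B$ and are at least $1$. A $T^{-C}$-net of the admissible states, for a large absolute constant $C$, has the required properties. ∎

## 6 Conclusion and Future Work

We have shown that, against adaptive adversaries, the $T^{3/4}$ and $T^{2/3}$ regret rates of light bandit algorithms are forced by their memory. The lower bounds hold with unlimited computation, projections and communication, and they are tight up to constants over a wide range of parameters. We have also shown that $\Theta(d^2\log T)$ bits are necessary and sufficient to improve the exponent $3/4$.

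Several questions remain. First, can a learner with nearly linear memory beat $T^{3/4}$ against an oblivious adversary? Second, what is the exact regret exponent when $M$ is a given constant multiple of $d^2\log T$? Finally, it would be interesting to know whether memory also limits projection-free learning with full information when $T$ is much larger than $d$.

## Appendix A. Proof of Lemma 1

We may assume that $x_0=0$ and $\Delta>0$. Let $q(y)=(\sqrt{\varphi(y)}+\sqrt{12}\Delta)^2$ on $[-3/2,3/2]$, and let $Z=\int q$.

For $|x|\le\Delta$, the density $\varphi_x(y)=\varphi(y-x)$ is supported in this interval. Since $\sqrt\varphi$ is $\sqrt{12}$-Lipschitz, we have $0\le\sqrt q-\sqrt{\varphi_x}\le2\sqrt{12}\Delta$ there. Using $\ln r\le r-1$ twice,

$$\mathrm{KL}(\varphi_x\,\|\,q/Z)=\int\varphi_x\ln\frac{\varphi_x}q+\ln Z\le\int\frac{(\varphi_x-q)^2}q\le4\int(\sqrt q-\sqrt{\varphi_x})^2\le576\Delta^2.$$

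The lemma follows from $I(X;X+\xi)\le\mathbb E\,\mathrm{KL}(\varphi_X\,\|\,q/Z)$. ∎

## Appendix B. Proof of Lemma 4

Write $s_1=\|b-Wa\|^\nu$ and $s_2=\epsilon(2\lambda-\theta^\top\Pi_ta)$. Then $s_2\le3\epsilon\ell(x)$ whenever $\|\theta\|\le1$, and

$$F_t(x)=s_1+\alpha\|x\|^2+\max_{0\le w\le1}\left\{w(s_2-s_1)-\frac{\epsilon\lambda}2w^2\right\}.\tag{18}$$

The last term lies in $[0,3\epsilon\ell(x)]$, and it vanishes when $s_1\ge s_2$.

**Part 1.** By (5), $F_t-\alpha\|x\|^2$ is a maximum of convex functions. Each of them is $162$-Lipschitz on $\mathcal K$, because $x\mapsto b-Wa$ has norm at most $9$. Thus, $F_t$ is $5162$-Lipschitz and takes values in $[0,2582]$. Since $|\xi_{t,i}|\le1/2$, Assumption 1 holds. For $\alpha=2500$, we have $2c_0\alpha=1/2$, which gives Assumption 2.

For $\nu=2$, we have $\nabla F_t=(1-w)\nabla s_1+w\nabla s_2$, where $w$ is $(s_2-s_1)/\epsilon$ clipped to $[0,1]$. This gradient is Lipschitz. Almost everywhere, its derivative is

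$$(1-w)\nabla^2s_1+\mathbf 1\{0<w<1\}\,\frac{\nabla(s_2-s_1)\nabla(s_2-s_1)^\top}\epsilon.$$

Where $w>0$, we have $s_1<3\epsilon$, so $\|\nabla(s_2-s_1)\|\le18\sqrt{3\epsilon}+\epsilon$. The derivative therefore has norm at most $162+(18\sqrt3+1)^2<1200$, which gives Assumption 3.

**Part 2.** If $x$ is not a hit, then $s_1>(\delta\ell(x))^\nu=3\epsilon\ell(x)\ge s_2$. Here, we used that $\ell(x)=1$ when $\nu=2$. The last term of (18) then vanishes. The Lipschitz property is immediate from (5).

**Part 3.** Both $\|b-Wa\|$ and $\|b-\overline W_ja\|$ are at most $9$, and they differ by at most $8\sigma_j\|a\|$. Their $\nu$-th powers thus differ by at most $144\sigma_j\ell(x)$. The claim follows from (18) and $3\epsilon\le\delta\le\sigma_j$.

**Part 4.** Taking $w=1$ in (5) gives

$$F_t(x)\ge\tfrac32\epsilon\lambda-\epsilon\,\theta^\top\Pi_ta+\alpha\|x\|^2.$$

At $u$, we have $s_1=0$ and $s_2\ge\epsilon\lambda$, so $w=1$ is optimal. Hence,

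$$F_t(u)=\tfrac32\epsilon\lambda-\chi\epsilon\lambda\|\Pi_t\theta\|^2+\alpha\|u\|^2.$$

Finally, $\alpha\|u\|^2\le\alpha\chi\lambda^2/4\le\chi\epsilon\lambda/4$. ∎

## Appendix C. Proof of Theorem 2

Let $t_0=d^2/n\in[1,T]$. The state is a point $z_t$ of a $T^{-2}$-net of $\mathcal K$, which takes $O(d\log T)$ bits. Given $\delta_t\le1/2$, learner $i$ plays $(1-\delta_t)z_t+\delta_tv_i(t)$, where the $v_i(t)$ are independent uniform unit vectors. Let

$$g_t=\frac{(1-\delta_t)d}{n\delta_t}\sum_{i=1}^ny_i(t)v_i(t).$$

The next state is obtained by projecting $z_t-\eta_tg_t$ onto $\mathcal K$ and rounding to the net.

Define $\phi_t(z)=\frac1n\mathbb E_{\mathcal B}f_t((1-\delta_t)z+\delta_tv)$. It is $\mu$-strongly convex, with $\mu=0$ for convex losses and $\mu=1/8$ for strongly convex losses. By the Lipschitz property,

$$\frac{f_t(x_i(t))-f_t(u)}n\le\phi_t(z_t)-\phi_t(u)+6\delta_t.$$

Condition on the past and on the losses of round $t$. By Lemma 3, $\mathbb Eg_t=\nabla\phi_t(z_t)$. By independence, $\mathbb E\|g_t\|^2\le1+t_0/\delta_t^2\le2t_0/\delta_t^2$. With $D_t=\mathbb E\|z_t-u\|^2$, expanding $D_{t+1}$ gives

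$$\mathbb E[\phi_t(z_t)-\phi_t(u)]\le\left(\frac1{2\eta_t}-\frac\mu2\right)D_t-\frac{D_{t+1}}{2\eta_t}+\frac{\eta_tt_0}{\delta_t^2}+\frac2{\eta_tT^2}.$$

For convex losses, take $\delta_t=\frac12(t_0/T)^{1/4}$ and $\eta_t=\delta_t/\sqrt{t_0T}$. Summing over $t$ gives $R_T=O(nt_0^{1/4}T^{3/4})$.

For strongly convex losses, take $\delta_t=\frac12(t_0/(t+t_0))^{1/3}$ and $\eta_t=8/(t+t_0)$. The terms with $D_t$ telescope to at most $t_0/4$, and $R_T=O(nt_0^{1/3}T^{2/3})$. Substituting $t_0=d^2/n$ gives both bounds. ∎

## Appendix D. Proof of Corollary 2

The condition on $T$ gives $d^3\le T^{\frac34(1/4-\zeta)}$. For large $d$, the bound of Theorem 3 is therefore at most $T^{3/4-\zeta}$.

Conversely, suppose that an $M$-bit algorithm guarantees $R_T\le T^{3/4-\zeta}$. Apply Theorem 1 with $M'=\max\{M,\lceil d\ln T\rceil\}$. For large $d$, it yields $\Gamma\ge T^{4\zeta}$. By (1), this implies $M'\ge c'\zeta d^2\ln T$ for an absolute constant $c'>0$. The right side exceeds $\lceil d\ln T\rceil$ for large $d$, so $M'=M$. ∎
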